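# THE WORST CASE OF NESTEROV'S BOUND OVER THE ℓ₁ UNIT BALL FOR MATRICES WITH NON-NEGATIVE OFF-DIAGONAL ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the maximum of a quadratic form over the ℓ₁ unit ball of $\mathbb R^n$ with Nesterov's semidefinite bound. For matrices with non-negative off-diagonal entries, a class on which the bound was once suspected to be exact, we prove that the worst-case ratio has order $n/(\ln n)^5$. The lower estimate comes from random cubic graphs. The upper estimate follows from an inequality that compares the spectrum of an arbitrary non-negative symmetric matrix with the spectral radii of its small principal submatrices.

**Keywords.** Non-convex quadratic optimization, ℓ₁ ball, semidefinite relaxation, non-negative matrices, random regular graphs.

## 1. Introduction

A semidefinite relaxation is usually judged by the largest factor by which it can overestimate the optimum. This paper studies that factor for the problem

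$$[QPL1]\qquad v_*:=\max\{x^TQx:\ \|x\|_1\le1,\ x\in\mathbb R^n\}$$

and for the relaxation of Nesterov [15],

$$v_N:=\max\{\langle Q,X\rangle:\ 0\preceq X\preceq\operatorname{Diag}(v),\ e^Tv\le1\}.\tag{1}$$

Call a symmetric matrix *Metzler* if its off-diagonal entries are non-negative. Pinar and Teboulle [16] derived (1) from a variational formula for the ℓ₁ norm. Their experiments led them to ask whether $v_N=v_*$ for every Metzler matrix. The answer is no. Bomze, Frommlet and Rubey [4] report a $3\times3$ example with ratio about 1.14, and Xia [17] also disproves the conjecture. Hsia [8] showed that [QPL1] remains NP-hard on this class.

These results leave open how much the sign condition helps. We therefore ask for the order of

$$\operatorname{gap}(n):=\sup\{v_N/v_*:\ Q\text{ is an }n\times n\text{ Metzler matrix},\ v_*>0\}.$$

We know of no earlier study of its growth. Without the sign condition the worst ratio has order $n$, as we recall in Section 2. It turns out that the sign condition saves exactly five logarithms.

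**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $n\ge2$,*

$$\frac{c\,n}{(\ln n)^5}\le\operatorname{gap}(n)\le\frac{C\,n}{(\ln n)^5}.$$

We have not tried to optimize the constants. The upper estimate rests on the following result.

**Theorem 2.** *Let $P$ be a symmetric $n\times n$ matrix with non-negative entries, and let $s\ge2$. Let $\rho_s(P)$ be the largest eigenvalue of any principal submatrix of order at most $s$. Then, for an absolute constant $C$,*

$$\sum_{i=1}^n\max\{\lambda_i(P)-\rho_s(P),0\}\le\frac{C\,n\,\lambda_{\max}(P)}{(\ln s)^5}.$$

For $s=\sqrt n$ this is best possible up to the constant. The exponent can be read off from a random cubic graph. There, sparse vectors miss the spectral edge $2\sqrt2$ by at least $\delta=c/(\ln n)^2$. The number of eigenvalues within $\delta$ of that edge has order $n\delta^{3/2}$, and so their total excess has order $n\delta^{5/2}$.

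The closest work to Theorem 2 lies in spectral graph theory. Arora, Barak and Steurer [2] extract a sparse vector from many large eigenvalues of a Markov matrix. Their argument loses a constant factor in the spectral gap, which we cannot afford here. Comparisons of local and global spectra also underlie the eigenvalue counts of Jiang et al. [11], McKenzie, Rasmussen and Srivastava [14], and Fraczyk et al. [6]. Those counts depend on the maximum degree, whereas Theorem 2 assumes nothing about degrees or about the relative sizes of the entries. Our proof uses Agmon's cut-off method [1] and equilibrium potentials on networks, for which see [13]. The lower estimate in Theorem 1 uses the eigenvalue rigidity theorem of Huang and Yau [10].

Section 2 reduces the upper estimate to Theorem 2. Section 3 constructs the bad instances, and Section 4 proves Theorem 2. An appendix collects the facts on Stieltjes matrices that we use.

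Our notation is as follows. The all-ones vector is $e$ and the coordinate vectors are $e_i$. The relations $\ge$ and $\succeq$ are the entrywise and semidefinite orders. Products and quotients of vectors are entrywise. We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the size of the support, and $\|x\|_W=(x^TWx)^{1/2}$. Eigenvalues are listed in decreasing order, and $M_+$ is obtained from a symmetric $M$ by replacing its negative eigenvalues by zero. The principal submatrix on $S$ is $M_S$, and $M_S^{-1}$ is its inverse, padded with zeros. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. A spectral formula and the easy bounds

For symmetric $M$ one has

$$\operatorname{tr}M_+=\max\{\langle M,Y\rangle:\ 0\preceq Y\preceq I\}.\tag{2}$$

In particular, $\operatorname{tr}M_+$ is monotone in the semidefinite order. By interlacing, if $M\preceq I$ then deleting $k$ rows and the corresponding columns lowers $\operatorname{tr}M_+$ by at most $k$.

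Write $v=a^2$ in (1). The feasible matrices $X$ are then $\operatorname{Diag}(a)Y\operatorname{Diag}(a)$ with $0\preceq Y\preceq I$. Hence

$$v_N=\max\{\operatorname{tr}(\operatorname{Diag}(a)Q\operatorname{Diag}(a))_+:\ a\ge0,\ \|a\|\le1\}\ \ge\ \frac1n\operatorname{tr}Q_+.\tag{3}$$

**Arbitrary signs.** The matrix $M=\operatorname{Diag}(a)Q\operatorname{Diag}(a)$ satisfies $y^TMy\le v_*(a^T|y|)^2\le v_*\|y\|^2$. Thus $v_N\le nv_*$.

This order is attained, by a routine use of Kashin's theorem [12]. That theorem gives an absolute $\kappa>0$ and a subspace of dimension at least $n/2$ on which $\|y\|_1\ge\kappa\sqrt n\|y\|$. Let $\Pi$ be the orthogonal projector onto it. Then $\kappa\sqrt n\|\Pi x\|\le\|x\|_1+\sqrt n\|x-\Pi x\|$ for all $x$. So $Q=\Pi-2\kappa^{-2}(I-\Pi)$ has $v_*\le2/(\kappa^2n)$, while $v_N\ge1/2$.

**Metzler matrices.** Here we pass to a resolvent, which has non-negative entries and bounded norm.

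**Proposition 1.** *Theorem 2 implies the upper estimate in Theorem 1.*

*Proof.* We may assume that $v_*=1$ and that $n$ is large. Take an optimal $a$ in (3), with $M$ as above, and set $P=(2I-M)^{-1}$. Then $0\prec P\preceq I$, and $P\ge0$ by fact (a) of the appendix.

For $x\ge0$ put $y=Px\ge0$. Since $x=2y-My$, we have $\|x\|^2-2x^Ty=\|My\|^2-2y^TMy$. Therefore

$$x^TPx\le\tfrac12\|x\|^2+y^TMy\le\tfrac12\|x\|^2+(b^Tx)^2,\qquad b:=Pa,\quad\|b\|\le1.$$

Delete the at most $\sqrt n$ indices with $b_i^2>n^{-1/2}$. For $s=n^{1/4}$, the remaining matrix $P'$ has $\rho_s(P')\le\frac12+n^{-1/4}$. Theorem 2 gives

$$\operatorname{tr}(P-\tfrac12I)_+\le\sqrt n+n^{3/4}+Cn/(\ln n)^5.$$

Finally, $(2-\mu)^{-1}-\frac12\ge\mu/4$ for $0\le\mu\le1$. Hence $v_N=\operatorname{tr}M_+\le4\operatorname{tr}(P-\frac12I)_+$. □

## 3. Generating bad instances: random cubic graphs

### 3.1. The graph

We need the following weak form of eigenvalue rigidity [10]; the optimal form is in [9]. Define $\gamma_i\in[-2\sqrt2,2\sqrt2]$ by

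$$\int_{\gamma_i}^{2\sqrt2}\frac{3\sqrt{8-\lambda^2}}{2\pi(9-\lambda^2)}\,d\lambda=\frac in.$$

Let $A$ be the adjacency matrix of a uniformly random simple cubic graph on $n$ vertices. With probability tending to one, $|\lambda_i(A)-\gamma_i|\le n^{-c}$ for all $2\le i\le n$.

Let $E(S)$ denote the set of edges inside a vertex set $S$.

**Lemma 1.** *For every large even $n$ there is a cubic graph on $n$ vertices with the following two properties. For each $\delta\in[(\ln n)^{-3},1]$, at least $c\delta^{3/2}n$ of its eigenvalues are at least $2\sqrt2-\delta$. Moreover,*

$$|E(S)|\le|S|+\frac{10|S|}{\ln(n/|S|)}\qquad\text{whenever }0<|S|<n.\tag{4}$$

*Proof.* By rigidity, the first property holds with probability tending to one.

For (4) we use the standard first moment argument in the pairing model [3]. Fix $S$ of size $m$ and put $f=\lceil10m/\ln(n/m)\rceil$. If $S$ spans $m+f$ edges, select one half-edge from each. There are at most $8^m$ possible selections. Exposing the partners one at a time, each selection succeeds with probability at most $(m/n)^{m+f}$. Summing over $S$, the failure probability is at most $\sum_{m\ge1}(8\exp(-9))^m<10^{-3}$.

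The pairing is simple with probability tending to $\exp(-2)$, and it is then a uniform cubic graph. So both properties hold together with positive probability. □

### 3.2. Sparse vectors stay below the spectral edge

Friedman's theorem [7] gives the next inequality for random cubic graphs with $2\sqrt2+o(1)$ as the first coefficient. We need a coefficient strictly inside the spectrum. We start from the familiar device of orienting the edges, see e.g. [5], and keep track of its error term.

**Proposition 2.** *If a cubic graph on $n\ge8$ vertices satisfies (4), then for all $x\in\mathbb R^n$ its adjacency matrix satisfies*

$$x^TAx\le\Big(2\sqrt2-\frac c{(\ln n)^2}\Big)\|x\|^2+\frac Cn\|x\|_1^2.\tag{5}$$

*Proof.* We may assume $x\ge0$ and $\|x\|_1=n$. Order the vertices by decreasing $x_i$, and orient each edge from its earlier to its later end. Let $o_i$ be the in-degree of $i$, and set

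$$\Delta=\sum_{i\to j}(x_i-\sqrt2x_j)^2,\quad F=\sum_i(o_i-1)x_i^2,\quad\bar F=\sum_i|o_i-1|x_i^2,\quad N_a=\sum_ix_i^a.$$

Put $S_t=\{i:x_i>t\}$. Expanding $\Delta$, and using $|E(S_t)|=\sum_{i\in S_t}o_i$, we obtain

$$\sqrt2\,\big(2\sqrt2\|x\|^2-x^TAx\big)=\Delta-F,\qquad F=\int_0^\infty2t\,\big(|E(S_t)|-|S_t|\big)\,dt.\tag{6}$$

*Step 1: estimating $F$.* Call $i$ a *root* if $x_i>0$ and every neighbor $j$ has $x_j<\frac54x_i$. Call a root a *peak* if every neighbor has $x_j\le\frac45x_i$. Let $R$ and $K$ be the sums of $x_i^2$ over the roots and over the peaks. A root $i$ that is not a peak lies on an edge contributing at least $(\sqrt2-\frac54)^2(\frac45x_i)^2\ge x_i^2/60$ to $\Delta$. Hence

$$R\le K+120\Delta.\tag{7}$$

Let $\theta=10^{-5}$ and $t_0=\exp(40000)$. Let $R_t$ count the roots in $S_t$, and let $I_t$ count the isolated vertices of the graph induced on $S_t$. We claim that

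$$|E(S_t)|-|S_t|\le-I_t+\tfrac1{240}\big(R_t+|S_{t^{1+\theta}}|\big)\qquad(t\ge t_0).\tag{8}$$

Remove the isolated vertices from $S_t$. Call a remaining vertex *terminal* if it is a root or belongs to $S_{t^{1+\theta}}$, and let $k$ be the number of terminals. Every other vertex $i$ chooses a neighbor $j$ with $x_j\ge\frac54x_i$. The chosen edges form a forest. In it, each vertex is joined to a terminal by a path with at most $5\theta\ln t+2$ vertices. If $q$ edges of $E(S_t)$ are not chosen, then $|E(S_t)|-|S_t|=q-k-I_t$.

Suppose $q>0$. Take these $q$ edges together with the paths from their ends to terminals. The resulting subgraph has $m\le2q(5\theta\ln t+2)$ vertices and at least $m-k+q$ edges. Since $m\le|S_t|\le n/t$, property (4) yields

$$q-k\le10m/\ln t\le q/500.$$

Thus $q-k\le k/240$, which also holds when $q=0$. This proves (8).

A peak $i$ is isolated in $S_t$ for $\frac45x_i\le t<x_i$, so $\int_0^\infty2tI_t\,dt\ge\frac9{25}K$. The range $t<t_0$ contributes $O(n)$ to all the integrals. With $p=2/(1+\theta)$, integration of (8) and then (7) give

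$$F\le-\tfrac9{25}K+\tfrac1{240}R+N_p+Cn\le-\tfrac13K+\tfrac12\Delta+N_p+Cn.$$

Put $Y=\Delta+K$. A vertex with $o_i=0$ and $x_i>0$ is a root, so $\bar F\le F+2R$. Consequently

$$\Delta-F\ge Y/3-N_p-Cn,\qquad\bar F\le C(Y+N_p+n).\tag{9}$$

*Step 2: a moment inequality.* For $3/2\le a<2$,

$$\sum_{i\to j}\big(x_i^a-(\sqrt2x_j)^a\big)=(2-2^{a/2})N_a-(1+2^{a/2})\sum_i(o_i-1)x_i^a.$$

Each term on the left is at most $C|x_i-\sqrt2x_j|x_i^{a-1}$. By the Cauchy–Schwarz inequality,

$$(2-a)N_a\le C(\Delta N_{2a-2})^{1/2}+C\sum_i|o_i-1|x_i^a.\tag{10}$$

First take $a=p$. Since $2p-2<p<2$, for each $\zeta\in(0,1)$ there is a constant $C_\zeta$ with

$$N_{2p-2}\le\zeta^2N_p+C_\zeta n,\qquad\sum_i|o_i-1|x_i^p\le\zeta\bar F+C_\zeta n.$$

Also $(\Delta N_{2p-2})^{1/2}\le\zeta\Delta+N_{2p-2}/\zeta$. So (9) and (10) give $N_p\le C\zeta(Y+N_p)+C'_\zeta n$. For a small absolute $\zeta$ we obtain $N_p\le Y/6+Cn$, and (9) becomes

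$$\Delta-F\ge Y/6-Cn,\qquad\bar F\le C(Y+n).\tag{11}$$

Next take $a=2-1/\ln n$. Since $x_i\le n$, we have $\|x\|^2\le3N_a$. Since $\|x\|^2\ge n$, we have $N_{2a-2}\le2\|x\|^2$. The last sum in (10) is at most $\bar F+2n$. Therefore

$$\|x\|^2/\ln n\le C\sqrt Y\,\|x\|+C(Y+n),$$

and so $Y+n\ge c\|x\|^2/(\ln n)^2$. Together with (11) and (6), this proves (5). □

*Proof of the lower estimate in Theorem 1.* Take the graph of Lemma 1, let $\delta=c/(\ln n)^2$ be as in (5), and set

$$Q=A-(2\sqrt2-\delta)I.$$

This is a Metzler matrix with $0<v_*\le C/n$. At least $c\delta^{3/2}n$ of its eigenvalues are at least $\delta/2$. By (3), $v_N\ge c\delta^{5/2}\ge c/(\ln n)^5$. Odd dimensions follow by adding a zero row and column, and bounded dimensions follow from $\operatorname{gap}(n)\ge1$. □

For $s=\sqrt n$ and large $n$, (5) also gives $\rho_s(A)\le2\sqrt2-\delta/2$. The same count then proves the sharpness of Theorem 2 stated in the introduction.

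## 4. Deriving the upper bound using local inverses

We now prove Theorem 2. The plan is to rescale the coordinates so that the inverses of small principal submatrices have columns of a prescribed size. This forces the solutions of certain linear systems to be almost sparse. Their sparse approximations then control the spectrum. Letters (a)–(f) refer to the facts in the appendix.

### 4.1. A cut-off function

A *Stieltjes matrix* is a positive definite symmetric matrix with non-positive off-diagonal entries. Let $M$ be one, with inverse $G$ and columns $g_b=Ge_b$. For $y\ge0$ put

$$u=Gy,\qquad c_{ij}=|M_{ij}|u_iu_j,\qquad D(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2.$$

Let $W=\operatorname{Diag}(w)$ with $w>0$, and let $d$ be a vector. Assume that for all $b$,

$$M_{bb}\le2+w_b,\qquad d_b\ge1+\sum_{i\ne b}|M_{bi}|.$$

**Lemma 2.** *In this setting let $0<\eta\le1$, $\tau>0$, $\Gamma\ge1$, and put $\nu_b=\eta^{-1/2}\|g_b\|_W$. Suppose that $\Gamma^{-1}\le\nu_b\le\Gamma$ for all $b$, and that*

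$$w_b\nu_b\ge\eta^2d_b\qquad\text{whenever }u_b\ge\tau.\tag{12}$$

*Then for every integer $L\ge1/\eta$ there is a vector $\chi$ with entries in $[0,1]$ such that $\chi_b=1$ if $u_b<\tau$, $\chi_b=0$ if $u_b>2^{L+1}\Gamma^2\tau$, and*

$$D(\chi)\le\frac C{\eta L}\|u\|_W^2.$$

*Proof.* The zero set of $u$ is a union of connected components of the graph of $M$. Set $\chi=1$ there and discard these components. Define heights and levels by

$$h_b=u_b/\nu_b,\qquad k(b)=\lfloor\log_2(\theta/h_b)\rfloor,\qquad\theta=2^{L+1}\Gamma\tau.$$

If $k(b)\le L$, then $u_b>\tau$. If $u_b>\theta\Gamma$, then $k(b)\le-1$.

Let $V_j=\{b:k(b)=j\}$ and $U_j=\{i:k(i)\le j-2\}$. For $E\subset V_j$ define

$$\operatorname{cap}(E)=\min\{D(f):\ 0\le f\le e,\ f=0\text{ on }U_j,\ f=1\text{ on }E\}.$$

By (f), this set function is subadditive on $V_j$.

*Step 1: deleting the high indices costs at most a factor two.* Let $G'$ be the padded inverse of the submatrix of $M$ on the complement of $U_j$, with columns $g'_b$. For $b\in V_j$,

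$$g_b=g'_b+\sum_{i\in U_j}\omega_ig_i,\qquad\omega_i:=-(Mg'_b)_i\ge0.$$

Taking the inner product with $y$ gives $u_b\ge\sum\omega_iu_i$. Since $h_i\ge2h_b$ on $U_j$, it follows that $\sum\omega_i\nu_i\le\nu_b/2$. By (d) we also have $G_{ib}\le G_{bb}\nu_i/\nu_b$. Taking first the $W$-norm and then the $b$-th entry of the identity, we obtain

$$\|g'_b\|_W\ge\tfrac12\|g_b\|_W,\qquad G'_{bb}\ge\tfrac12G_{bb}.\tag{13}$$

*Step 2: capacities.* Let $K\ge1$ and $E\subset V_j$. Suppose that $u_b\ge\tau$ and $\nu_b\ge K$ for all $b\in E$. We claim that

$$\operatorname{cap}(E)\le K^{-1/2}\Big(2\eta^{-2}\sum_{b\in E}w_bu_b^2+4\eta^{-1}\|u\|_W^2\Big).\tag{14}$$

For a subset $E'\subset E$, let $\varphi$ equal $u$ on $E'$, vanish on $U_j$, and satisfy $(M\varphi)_i=0$ at all other indices. By (b), $0\le\varphi\le u$, and hence $M\varphi\ge Mu\ge0$ on $E'$. So $\varphi=G'\sigma$ for a vector $\sigma\ge0$ supported on $E'$. By (e),

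$$\operatorname{cap}(E')\le D(\varphi/u)\le\varphi^TM\varphi=\sigma^TG'\sigma.$$

For $E'=\{b\}$ the right side is $u_b^2/G'_{bb}$, which is at most $2u_b^2/G_{bb}$.

Now take $E'=\{b\in E:\ \nu_b^2\ge\sqrt K\,G_{bb}\}$. For $a,b\in E'$, fact (d) applied to $G'$, together with (13) and $G'_{bb}\le G_{bb}$, gives

$$(g'_a)^TWg'_b\ge\frac{G'_{ab}}{G'_{bb}}\|g'_b\|_W^2\ge\frac{\eta\sqrt K}4G'_{ab}.$$

Summing against $\sigma_a\sigma_b$ yields

$$\|u\|_W^2\ge\|\varphi\|_W^2\ge\tfrac14\eta\sqrt K\operatorname{cap}(E').$$

For $b\in E\setminus E'$, (12) gives $1/G_{bb}<\sqrt K/\nu_b^2\le K^{-1/2}\eta^{-2}w_b$. The bound for singletons and subadditivity now prove (14).

If instead $u_b\ge\tau$ and $\nu_b<1$, then $w_b\ge\eta^2$. As $(Mu)_b\ge0$, we get

$$\operatorname{cap}(\{b\})\le D(e_b)\le M_{bb}u_b^2\le3\eta^{-2}w_bu_b^2.$$

Combining this with (14) for $K=1$, and using $L\ge1/\eta$, we obtain

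$$\sum_{j=1}^L\operatorname{cap}(V_j)\le7L\eta^{-1}\|u\|_W^2.\tag{15}$$

*Step 3: the function $\chi$.* Let $f^j$ attain $\operatorname{cap}(V_j)$. Let $\chi^j$ equal $1$ on all levels $k\ge j$, and equal $f^j$ elsewhere. Set $\chi=L^{-1}\sum_{j=1}^L\chi^j$. Then $\chi=0$ on levels $k\le-1$ and $\chi=1$ on levels $k\ge L$, as required. It remains to show that $L^2D(\chi)\le CL\eta^{-1}\|u\|_W^2$.

Consider a pair $i,b$ with $\chi_i\ne\chi_b$, labelled so that $l:=k(b)-k(i)\ge0$. The vector $\chi^j$ can differ at $i$ and $b$ only if $k(i)\le j-1\le k(b)$. Hence

$$k(i)\le L-1,\qquad0\le k(b)\le L-1+l,\qquad L|\chi_i-\chi_b|\le l+1.$$

We distinguish three kinds of pairs.

(i) *Pairs with $l\le1$.* At most two of the $\chi^j$ differ at $i$ and $b$, and each of these agrees with $f^j$ at both points. These pairs contribute at most $2\sum_jD(f^j)$ to $L^2D(\chi)$, and (15) applies.

(ii) *Pairs with $l\ge2$ and $\nu_b<2^{l/2}$.* Here $h_b<2^{1-l}h_i$, so $u_b<2^{1-l/2}u_i/\nu_i$. Thus $(l+1)^2c_{ib}\le C|M_{ib}|u_i^2/\nu_i$. By (12) at $i$, the sum over $b$ is at most $C\eta^{-2}w_iu_i^2$. The total is at most $C\eta^{-2}\|u\|_W^2$.

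(iii) *Pairs with $l\ge2$ and $\nu_b\ge2^{l/2}$.* Here

$$u_b>\theta2^{-L-l}\nu_b\ge\theta2^{-L}/\nu_b\ge\tau.$$

Fix $l$ and $j=k(b)$, and let $E\subset V_j$ be the set of ends $b$ that occur. All these pairs join $U_j$ to $E$, so their weights $c_{ib}$ sum to at most $\operatorname{cap}(E)$. Apply (14) with $K=2^{l/2}$ and sum over the $L+l$ possible values of $j$. The total contribution is at most

$$\sum_{l\ge2}(l+1)^22^{-l/4}\big(2\eta^{-2}+4(L+l)\eta^{-1}\big)\|u\|_W^2.$$

Since $L\ge1/\eta$, each of the three contributions is at most $CL\eta^{-1}\|u\|_W^2$. □

### 4.2. A diagonal scaling

Return to Theorem 2. We may assume that $\lambda_{\max}(P)=1$ and that $s$ exceeds a large absolute constant. Put $\rho=\rho_s(P)$ and $s_0=s^{1/3}$. Let $0<\varepsilon\le1/100$ be a parameter, to be chosen of order $1/\ln s$.

The vector $d=e+Pe$ satisfies $\|d\|^2\le4n$. Delete the at most $36\varepsilon^5n$ indices with $\varepsilon^5d_b^2>1/9$. Let $H$ be the submatrix of $(\rho+\varepsilon^5)I-P$ on the remaining indices. Then

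$$\operatorname{tr}(P-\rho I)_+\le37\varepsilon^5n+\operatorname{tr}(-H)_+.\tag{16}$$

Moreover, $\|H\|\le3$, $H_{bb}\le2$, and $H_S\succeq\varepsilon^5I$ whenever $|S|\le s$.

For a vector $z$ with entries in $[0,1]$, write $Z=\operatorname{Diag}(z)$ and define

$$\Phi_b(z)=\max_{S\ni b,\ |S|\le s_0}z_b^2\,\|(H+Z)_S^{-1}e_b\|_Z^2-\varepsilon^5d_b^2.$$

The function $\Phi_b$ is continuous, and it is negative when $z_b=0$. It is non-negative when $z_b=1$, as the choice $S=\{b\}$ shows. By Brouwer's theorem, the map sending $z$ to the projection of $z-\Phi(z)$ onto the unit cube has a fixed point. The boundary signs force

$$\Phi_b(z)=0\qquad\text{for all }b.\tag{17}$$

Fix this $z$, and let $S_b$ be a set attaining the maximum in $\Phi_b$. We have $\|(H+Z)_S^{-1}e_b\|_Z^2\le e_b^T(H+Z)_S^{-1}e_b\le\varepsilon^{-5}$, so (17) implies $z_b\ge\varepsilon^5$.

Set $B=Z^{-1/2}HZ^{-1/2}$. Then $\|B\|\le3\varepsilon^{-5}$, and $B_S\succeq0$ for $|S|\le s$. For such $S$ and for $t\ge1$ write

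$$R_t^S=(B+tI)_S^{-1}=Z^{1/2}(H+tZ)_S^{-1}Z^{1/2}.$$

Diagonalizing $B_S$ shows that

$$t^{-1}\|R_1^Sx\|\le\|R_t^Sx\|\le\|R_1^Sx\|.\tag{18}$$

### 4.3. Sparse approximate solutions

For $x\ge0$ define

$$[x]_t=\max_{|S|\le s_0}(x^TR_t^Sx)^{1/2}.$$

This quantity is non-decreasing in $x$, non-increasing in $t$, and at most $t^{-1/2}\|x\|$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $1\le t\le\varepsilon^{-6}$ and*

$$\ell(t)=C_1\big(\varepsilon^{-1}t^{-1/5}+\ln(1/\varepsilon)\big).$$

*Let $x\ge0$ satisfy $\|x\|_0\le m$, where $m\exp\ell(t)\le s_0$. Then*

$$x=(B+tI)p+\sigma+\xi,$$

*where $p$ and $\sigma$ are non-negative, each has at most $m\exp\ell(t)$ non-zero entries, and*

$$\sqrt t\,\|p\|\le[x]_t,\qquad[\sigma]_t\le\tfrac14\sqrt t\,\|p\|,\qquad\|\xi\|\le\varepsilon^6\|p\|.$$

*If $x=e_a$, then in addition $z_a\|p\|^2\le\varepsilon^5d_a^2$.*

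*Proof.* Put $W=tZ$, $M=H+W$ and $y=Z^{1/2}x$. By homogeneity we may carry out the construction with $\|y\|=1$.

Let $\eta=\min\{1,\varepsilon t^{1/5}\}$ and $L=\lceil C_2/\eta\rceil$. Here $C_2\ge1$ is an absolute constant for which the factor $C/(\eta L)$ in Lemma 2 is at most $1/50$. Set

$$\tau=\varepsilon^{17}2^{-L}m^{-1/2},\qquad m'=m+\varepsilon^{-10}\tau^{-2}=m(1+\varepsilon^{-44}4^L).$$

For a suitable absolute $C_1$ we have $\lceil\varepsilon^{-28}m'\rceil\le m\exp\ell(t)$.

Choose $T$ to maximize $y^TM_T^{-1}y$ among the sets of size at most $m'$ that contain the support of $x$. Put $\bar u=M_T^{-1}y$. We claim that

$$\Delta_S:=y^T(M_S^{-1}-M_T^{-1})y\le\tfrac1{16}\|\bar u\|_W^2\qquad\text{for }S\supset T,\ |S|\le2s_0.\tag{19}$$

*Step 1: enlarging $S$.* As long as some $b$ has $(M_S^{-1}y)_b\ge\tau$ and $S_b\not\subset S$, add $S_b$ to $S$. While $|S|\le s$, the vector $M_S^{-1}y$ increases entrywise by (c), and its norm is at most $\varepsilon^{-5}$. So at most $\varepsilon^{-10}\tau^{-2}\le s_0$ indices $b$ are used. Since $2s_0+(s_0+1)s_0\le s$, the process stops with $|S|\le s$. It can only increase $\Delta_S$, so it suffices to bound $\Delta_S$ for the enlarged set.

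*Step 2: applying Lemma 2 to $M_S$.* Let $u=M_S^{-1}y$ and $g_b=M_S^{-1}e_b$. If $u_b\ge\tau$, then $S_b\subset S$. Hence (18), (c) and (17) give

$$w_b^2\|g_b\|_W^2\ge t\,z_b^2\|(H+Z)_S^{-1}e_b\|_Z^2\ge t\varepsilon^5d_b^2\ge\eta^5d_b^2.$$

This is (12).

We may take $\Gamma=\varepsilon^{-4}$. Indeed, $\varepsilon\le\eta\le1$ and $\varepsilon^5\le w_b\le\varepsilon^{-6}$, and the $b$-th entry of $g_b$ is at least $1/M_{bb}$. Thus

$$\varepsilon^8\le\frac{w_b}{(2+w_b)^2}\le\|g_b\|_W^2\le\varepsilon^{-5}.$$

In the same way, $u_b\ge y_b/M_{bb}$ gives $\|u\|_W^2\ge\varepsilon^8$.

Take $\chi$ from Lemma 2. By (e) and $\|y\|_1\le\sqrt m$,

$$(u\chi)^TM(u\chi)\le\tfrac1{50}\|u\|_W^2+2^{L+1}\Gamma^2\tau\sqrt m=\tfrac1{50}\|u\|_W^2+2\varepsilon^9\le\tfrac1{25}\|u\|_W^2.$$

The vector $u-u\chi$ is supported on $\operatorname{supp}x\cup\{b:u_b\ge\tau\}$, and this set was a candidate for $T$. Hence (c) gives

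$$\|u-\bar u\|_W^2\le(u-\bar u)^TM(u-\bar u)=\Delta_S\le\tfrac1{25}\|u\|_W^2.$$

Therefore $5\sqrt{\Delta_S}\le\|\bar u\|_W+\sqrt{\Delta_S}$, which proves (19).

*Step 3: the decomposition.* Put $p=R_t^Tx=Z^{1/2}\bar u$, where the superscript denotes the set $T$. Then $\|\bar u\|_W^2=t\|p\|^2\le x^Tp\le[x]_t^2$. The residual $r=x-(B+tI)p$ vanishes on $T$ and is non-negative elsewhere.

For $S$ as in (19) we have $R_t^Sr=R_t^Sx-p$ and $r^Tp=0$. Hence

$$r^TR_t^Sr=x^TR_t^Sx-x^Tp=\Delta_S.$$

Every set of size at most $s_0$ is contained in such an $S$. So (c) and (19) give $[r]_t\le\frac14\sqrt t\|p\|$.

The absolute off-diagonal row sums of $B$ are at most $\varepsilon^{-5}\max_bd_b\le\varepsilon^{-8}$. Thus $\|r\|_1\le\varepsilon^{-8}\sqrt{m'}\|p\|$. Let $\sigma$ retain the $k=\lceil\varepsilon^{-28}m'\rceil$ largest entries of $r$, and let $\xi=r-\sigma$. Then $[\sigma]_t\le[r]_t$ and $\|\xi\|\le\|r\|_1/\sqrt k\le\varepsilon^6\|p\|$.

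Finally, for $x=e_a$, (18) and (17) give

$$z_a\|p\|^2\le z_a^2\|(H+Z)_T^{-1}e_a\|_Z^2\le\varepsilon^5d_a^2.\qquad\square$$

### 4.4. Summing over the spectrum

We now fix

$$\varepsilon=54C_1/\ln s,\qquad\text{so that}\qquad9C_1/\varepsilon=\ln\sqrt{s_0}.$$

Since $s$ is large, $\varepsilon$ is as small as we need. Let $t$ range over the powers of two in $[1,\varepsilon^{-6}]$. Let $\Pi_t$ be the spectral projector of $B$ for $[-t,-t/2)$ if $t\ge2$, and for $[-1,0)$ if $t=1$. These intervals cover the negative spectrum of $B$.

**Lemma 4.** *If $x\ge0$ and $\|x\|_0\le\sqrt{s_0}$, then $\|\Pi_tx\|\le4\sqrt t\,[x]_t$.*

*Proof.* Put $t_i=2^it$, and let $k$ be the first index with $t_k\ge3\varepsilon^{-5}$. Start with $x^0=x$. For $i<k$, apply Lemma 3 to $x^i$ with parameter $t_i$, and let $x^{i+1}$ be the resulting $\sigma$. All supports have size at most $s_0$, because

$$\sum_{i<k}\ell(t_i)\le C_1\big(8/\varepsilon+C\ln^2(1/\varepsilon)\big)\le9C_1/\varepsilon.$$

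As $\|\Pi_t(B+t_iI)\|\le t_i$, Lemma 3 gives

$$\|\Pi_tx^i\|\le2\sqrt{t_i}\,[x^i]_{t_i}+\|\Pi_tx^{i+1}\|,\qquad[x^{i+1}]_{t_{i+1}}\le\tfrac14[x^i]_{t_i}.$$

At the last index, $t_k\ge\|B\|$ implies $\|x^k\|\le\sqrt{2t_k}\,[x^k]_{t_k}$. Hence

$$\|\Pi_tx\|\le2\sqrt t\,[x]_t\sum_{i\ge0}(\sqrt2/4)^i\le4\sqrt t\,[x]_t.\qquad\square$$

*Proof of Theorem 2.* Fix $t\ge2$, write $\ell=\ell(t)$, and define

$$\alpha_j=\sup\{\|\Pi_tx\|/[x]_t:\ 0\ne x\ge0,\ \|x\|_0\le\exp(j\ell)\}.$$

Let $J=\lfloor9C_1/(\varepsilon\ell)\rfloor$. Lemma 4 gives $\alpha_J\le4\sqrt t$. Since $\varepsilon\ln(1/\varepsilon)\le\varepsilon^{6/7}\le t^{-1/7}$, we have $J\ge\lfloor\frac92t^{1/7}\rfloor\ge1+t^{1/7}$.

Let $0\le j<J$, and apply Lemma 3 to a vector $x$ admissible for $\alpha_j$. On the range of $\Pi_t$, the matrix $B+tI$ has norm at most $t/2$. Therefore

$$\|\Pi_tx\|\le\alpha_{j+1}\big(\tfrac t2[p]_t+[\sigma]_t\big)+\|\xi\|\le\big(\tfrac34\sqrt t\,\alpha_{j+1}+\varepsilon^6\big)\|p\|.\tag{20}$$

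Since $\sqrt t\|p\|\le[x]_t$, it follows that $\alpha_j\le\frac34\alpha_{j+1}+\varepsilon^6$. Iterating,

$$\alpha_1\le4\sqrt t\,(3/4)^{t^{1/7}}+4\varepsilon^6.$$

Now use (20) with $j=0$ and $x=e_a$. The last assertion of Lemma 3 gives

$$z_a\|\Pi_te_a\|^2\le\kappa_t^2\,\varepsilon^5d_a^2,\qquad\kappa_t:=3t\,(3/4)^{t^{1/7}}+4\sqrt t\,\varepsilon^6.$$

For $t=1$, Lemmas 3 and 4 give $\|\Pi_1e_a\|\le\|p\|+4[\sigma]_1+\|\xi\|\le3\|p\|$. So the same inequality holds with $\kappa_1:=3$. Because $t$ runs over powers of two not exceeding $\varepsilon^{-6}$, we have $\sum_tt\kappa_t^2\le C$.

Finally,

$$-H=Z^{1/2}(-B)Z^{1/2}\preceq\sum_tt\,Z^{1/2}\Pi_tZ^{1/2}.$$

The right side is positive semidefinite, so

$$\operatorname{tr}(-H)_+\le\sum_tt\sum_az_a\|\Pi_te_a\|^2\le C\varepsilon^5\|d\|^2\le C\varepsilon^5n.$$

By (16) and the choice of $\varepsilon$, Theorem 2 follows. □

With Proposition 1 and Section 3, this completes the proof of Theorem 1. The constants in the two estimates are far apart, which leaves the following question.

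**Problem 1.** Does $(\ln n)^5\operatorname{gap}(n)/n$ converge? If so, is the limit attained by shifted adjacency matrices of regular graphs of a fixed degree?

## 5. Appendix: Stieltjes matrices

The following facts are classical. Let $M$ be a Stieltjes matrix, $G=M^{-1}$ and $g_b=Ge_b$. Every principal submatrix of $M$ is again a Stieltjes matrix.

**(a)** $G\ge0$.

For large $\mu$, the matrix $I-M/\mu$ is non-negative and has norm less than one. Then $G=\mu^{-1}\sum_{k\ge0}(I-M/\mu)^k$.

**(b)** *If $(M\varphi)_i\ge0$ for $i\in T$ and $\varphi_i\ge0$ for $i\notin T$, then $\varphi\ge0$.*

The hypotheses give $M_T\varphi_T\ge0$, and (a) applies to $M_T$.

**(c)** *If $T\subset S$, then $M_T^{-1}\le M_S^{-1}$ entrywise. Moreover, for $u=M_S^{-1}y$,*

$$y^T(M_S^{-1}-M_T^{-1})y=\min\{(u-\varphi)^TM(u-\varphi):\ \operatorname{supp}\varphi\subset T\},$$

*and the minimum is attained at $\varphi=M_T^{-1}y$.*

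For the first statement, apply (b) to the columns of $M_S^{-1}-M_T^{-1}$. For the second, the objective equals $y^Tu-2y^T\varphi+\varphi^TM\varphi$.

**(d)** $g_a\ge(G_{ab}/G_{bb})\,g_b$.

The difference $\varphi$ of the two sides vanishes at $b$ and has $(M\varphi)_i\ge0$ for $i\ne b$. So (b) applies.

**(e)** *With $y$, $u$ and $D$ as in Section 4.1, every vector $f$ satisfies*

$$(uf)^TM(uf)=D(f)+\sum_iy_iu_if_i^2.$$

Substitute $2f_if_j=f_i^2+f_j^2-(f_i-f_j)^2$ on the left and use $Mu=y$.

**(f)** $D(\max\{f,f'\})\le D(f)+D(f')$.

Between any two indices, the increment of the maximum is in absolute value at most the larger of the absolute increments of $f$ and $f'$.
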